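# Random Projection Filters via One Gaussian Moment: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong and Xu defend convolutional networks by replacing some trained filters with random Gaussian ones. Their main theorem, derived from Bernstein's inequality, gives a number of random filters that suffices to preserve the inner product of two inputs. Under the assumptions of a Bernstein argument, namely independent and sub-Gaussian filter outputs, we obtain their threshold from one Gaussian integral, convexity and Markov's inequality. One signed quantity in the threshold has to be replaced by its absolute value. The published statement does not assume independent outputs, and we show that it is false when all filters share the same nondegenerate Gaussian inputs. For such inputs and fixed trained filters, our proof gives the threshold with its logarithmic term multiplied by the number of trained filters. No factor of smaller order suffices.

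## 1. Introduction

Randomization is a common defense against adversarial examples, but it can also destroy the information that a classifier needs. Dong and Xu [2] address this tension with a layer in which $N_r$ of the $N$ filters are Gaussian and the others are trained. Their Theorem 1 asserts that the layer preserves the inner product of two inputs up to an error $\epsilon$, with probability $1-\delta$, once $N_r$ exceeds an explicit threshold.

The statement leaves the source of randomness open, since its inputs are both Gaussian and bounded. The choice matters. Bernstein's inequality needs independent summands, whereas filters applied to a common random input generally have dependent outputs. With shared Gaussian inputs, and the bound imposed as an event or by conditioning, the statement is false for every choice of its absolute constants. **We therefore prove it with the necessary corrections, and not word for word.**

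In this paper, one short argument treats both situations. For independent sub-Gaussian outputs it gives the published threshold, after an absolute value is inserted that changes nothing when $\beta\mu\ge0$. For shared Gaussian inputs and fixed trained filters it gives a corrected threshold. The simplification comes from observing that the published condition only concerns deviations at least as large as the natural scale of one summand. No cancellation is needed at that scale, so it is enough to bound the squared norms of the output fluctuations. We need no computation of the summands' means, no Orlicz norms, no Bernstein inequality and no union bound over pixels. The complete proof is in Supplementary Section A.

## 2. Related Work

### 2.1. Random Projection

Dasgupta and Gupta [1] prove the Johnson-Lindenstrauss lemma by applying Markov's inequality to exponential moments of squared Gaussians, and we use the same device. The passage from Gaussian to sub-Gaussian variables through an auxiliary Gaussian is standard [6, Chapter 2]. Bounding the exponential moment of a dependent average by convexity goes back at least to Hoeffding [3].

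### 2.2. Random Convolutional Filters

Nachum *et al.* [4] prove inner product preservation for fixed inputs when all filters are Gaussian, using concentration of sub-Gaussian and sub-exponential variables. We adopt their cyclic convolution and their counting of patches. Dong and Xu [2] consider mixed layers and introduce the quantities $K$ and $D$ used below. They describe their proof as an application of Bernstein's inequality [5], and our comparison rests on that description. We know of no other proof of their theorem and of no earlier correction.

## 3. Methodology

### 3.1. Preliminaries

**Mixed Layers** Let $x,y\in\mathbb R^{n\times n\times d}$ and $F_1,\dots,F_N\in\mathbb R^{r\times r\times d}$, where $r\le n$. Norms are Euclidean. Convolution is given by $(F*x)_{ij}=\langle F,[x]^r_{ij}\rangle$, where $[x]^r_{ij}$ is the cyclic $r\times r\times d$ patch at position $(i,j)$.

The entries of the random filters $F_1,\dots,F_{N_r}$ are i.i.d. $\mathcal N(0,1/r^2)$ and independent of $(x,y)$. The other $M=N-N_r$ filters are called trained. The distortion of the layer and the event that the patches are bounded are

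$$
\Delta=\frac1N\sum_{l=1}^N\langle F_l*x,F_l*y\rangle-\langle x,y\rangle,\qquad
\mathcal E=\big\{\|[x]^r_{ij}\|,\|[y]^r_{ij}\|\le R\text{ for all }i,j\big\}.
$$

For parameters $\beta,\mu\in\mathbb R$, $\gamma,W\ge0$ and $R,\epsilon>0$, put

$$
m=r^2d\beta\mu,\quad D=n^2m^2,\quad
K=n^2\max\Big\{\frac{C_0^2R^2}{r^2},\,(|m|+C_0W\gamma)^2\Big\},\quad
t=\epsilon-\frac MN D. \tag{1}
$$

These are the $D$ and $K$ of [2], except that $m$ is replaced by $|m|$ in $K$. Let $m_l=0$ for random filters and $m_l=m$ for trained filters. Outside Section 4 we fix any $C_0\ge7$, so that

$$
s:=\frac{\sqrt K}{7n}\ge\max\{R/r,\,W\gamma\}.
$$

**Probability Models** Call $U$ *$s$-sub-Gaussian* if $\mathbb Ee^{\lambda U}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. A centered Gaussian of variance at most $s^2$ has this property. We consider two models.

- **(S) Shared Gaussian inputs.** Each of $x,y$ has i.i.d. $\mathcal N(\beta,\gamma^2)$ entries, with any dependence between $x$ and $y$. Each trained filter is fixed, with entry average $\mu$ and norm at most $W$.
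- **(I) Independent outputs.** The $N$ pairs $(F_l*x,F_l*y)$ are independent. Each entry of the $l$-th pair is $m_l$ plus an $s$-sub-Gaussian variable.

Model (S) follows the wording of the theorem in [2], and model (I) records the assumptions of a Bernstein argument. If $\mathcal E$ is required to hold almost surely in (S), then $\gamma=0$ and (I) holds as well.

For less degenerate examples of (I), fix inputs satisfying $\mathcal E$ whose patches have entry average $\beta$ and entry variance $\gamma^2$, and let all filters be independent. The responses of random filters are centered Gaussians of variance at most $R^2/r^2$. The trained filters may be of either of the following kinds.

1. Their entries are i.i.d. $\mathcal N(\mu,1/r^2)$. Each response is then Gaussian with mean $m$ and variance at most $R^2/r^2$.
2. Their entries are i.i.d. with mean $\mu$ and variance $1/r^2$, and $\|F_l\|\le W$ almost surely. Here we take $|\beta|\le\gamma$ and $C_0\ge10$. Each entry is necessarily bounded by $W/\sqrt{r^2d}$. Hoeffding's lemma [3] says that a variable in $[-a,a]$ is $a$-sub-Gaussian after centering. Each centered response therefore has parameter $W\sqrt{\beta^2+\gamma^2}\le s$.

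### 3.2. Random Projection Filters

**Theorem 1.** *Put $q=1$ in model (I) and $q=\max\{1,N-N_r\}$ in model (S). If $t\ge K$, then*

$$
\mathbb P\big(|\Delta|\ge\epsilon,\ \mathcal E\big)\le\exp\Big(-\frac{Nt}{qK}\Big). \tag{2}
$$

*In particular, let $C\ge2$, $D>0$ and $0<\delta<1$. This probability is at most $\delta$, and in fact at most $\delta/(2Cn^2)$, whenever*

$$
N_r>\begin{cases}
\dfrac{(D-\epsilon)N+qK\log\frac{2Cn^2}{\delta}}{D},&\text{if }\dfrac tK\le\dfrac{t^2}{K^2},\\[3mm]
\dfrac{(D-\epsilon)N+NK\sqrt{\log\frac{2CNn^2}{\delta}}}{D},&\text{otherwise.}
\end{cases} \tag{3}
$$

With $q=1$, Eq. 3 is the condition in Eq. 7 of [2], and one may take $C_0=7$ and $C=2$. When the inputs are surely bounded, $\mathcal E$ can be omitted. The spare factor $2Cn^2$ also gives $\mathbb P(|\Delta|\ge\epsilon\mid\mathcal E)\le\delta$ whenever $\mathbb P(\mathcal E)\ge1/(2Cn^2)$. The assumption of [2] that trained weights have variance $1/r^2$ is not needed.

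### 3.3. Small Tolerances

The proof shows that the second case of Eq. 3 is never satisfied. On $\mathcal E$, the condition therefore forces $\epsilon\ge K\ge C_0^2\|x\|\|y\|$. Smaller tolerances lie outside the published threshold, but they are the ones of practical interest, and a few more lines cover them.

**Theorem 2.** *(a) In model (I), suppose that the inputs are fixed and satisfy $\mathcal E$, and that $\mathbb E\langle F_l*x,F_l*y\rangle=\langle x,y\rangle+n^2m_l^2$ for every $l$. This identity holds in both examples above. Then, for $0<t\le K$,*

$$
\mathbb P(|\Delta|\ge\epsilon)\le2e^{-Nt^2/K^2}.
$$

*(b) In model (S), let $0<\delta<1$ and $L=\log(3/\delta)\le N$. Then $\mathbb P(|\Delta|\ge\epsilon,\ \mathcal E)\le\delta$ whenever*

$$
N_r\ge N-\frac{N\epsilon-K\sqrt{NL}}{D+KL}. \tag{4}
$$

The proof is in Supplementary Section B and is not used for Theorem 1. With the other parameters fixed, reducing $W$ can only make Eq. 4 easier to satisfy. The motivation for weight decay in [2] thus survives the correction.

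## 4. Ablation Study

We now remove each correction in turn and show that the conclusion fails. Fix any constants $C,C_0>0$ and any dimensions for which $k=r^2d$ is even. We work in (S) with $x$ and $y$ independent.

For $\mu\ge2$, let each trained filter have half of its entries equal to $\mu+1/r$ and half equal to $\mu-1/r$. The entries have average $\mu$ and variance $1/r^2$, as [2] requires. They lie in $[\mu/2,2\mu]$, so we may take $W=2\mu\sqrt k$.

**The Factor $q$** *In model (S), Eq. 3 does not imply the bound $\delta$ if $q$ is replaced by $1$, or by any function of $M$ that is $o(M)$.*

Put $a=1+2C_0$ and $b=6a$. Take $\beta=\gamma=1$ and any $\mu=R\ge2b\sqrt k$. Then $D=n^2k^2\mu^2$ and $K\le a^2D$. For even $N$, let

$$
N_r=N/2,\qquad\epsilon=K+D/2\le\tfrac32a^2D .
$$

Now $t=K$, and Eq. 3 reads $N>q\log(2Cn^2/\delta)$. For every fixed $\delta$, this holds once $N$ is large.

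Let $G\subseteq\mathcal E$ be the event that all entries of $x$ and $y$ lie in $[b,2b]$. Its probability $p>0$ does not depend on $N$. On $G$, every trained filter has $\langle F_l*x,F_l*y\rangle\ge Db^2/4$, while $\langle x,y\rangle\le4b^2n^2d\le Db^2/8$. Given the inputs, the terms of the random filters are i.i.d. with mean $r^{-2}\sum_{i,j}\langle[x]^r_{ij},[y]^r_{ij}\rangle=\langle x,y\rangle$. By the law of large numbers, almost surely on $G$,

$$
\liminf_{N\to\infty}\Delta\ge\frac{Db^2}{8}-\frac{\langle x,y\rangle}{2}\ge\frac{Db^2}{16}=\frac94a^2D>\epsilon .
$$

By Fatou's lemma, $\mathbb P(|\Delta|\ge\epsilon,\ \mathcal E)$ eventually exceeds $\delta=p/2$.

Conditioning on $\mathcal E$ only increases this probability. The argument also applies when the signs in $\mu\pm1/r$ are independent and uniform, so making the trained *filters* independent does not repair the statement.

**The Absolute Value** *With $m$ in place of $|m|$ in the $K$ of Eq. 3, the conclusion fails even for $N=1$, where independence is automatic.*

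Take $N_r=0$, $\beta=-1$, $\gamma=\sqrt k/(2C_0)$, $R=6\sqrt k$ and $\epsilon=2D$. Then $m+C_0W\gamma=0$, so the signed version of $K$ does not depend on $\mu$. Since $t=D\to\infty$ as $\mu\to\infty$, Eq. 3 eventually holds for every fixed $\delta$.

With a positive probability that does not depend on $\mu$, all input entries lie in $[-6,-3]$. On this event $\mathcal E$ holds, and $\Delta\ge9D/4-36n^2d>\epsilon$ for large $\mu$. Any $\delta$ below that probability gives a counterexample.

## 5. Conclusion

For independent sub-Gaussian outputs, the threshold of Dong and Xu, with $|m|$ in place of $m$, follows from one exponential moment. For shared Gaussian inputs and fixed trained filters, the same proof multiplies the logarithmic term by $\max\{1,N-N_r\}$. The absolute value cannot be dropped, and the factor cannot be reduced in order.

## References

[1] Sanjoy Dasgupta and Anupam Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22(1):60–65, 2003.

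[2] Minjing Dong and Chang Xu. Adversarial robustness via random projection filters. In *CVPR*, pages 4077–4086, 2023.

[3] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[4] Ido Nachum, Jan Hązła, Michael Gastpar, and Anatoly Khina. A Johnson-Lindenstrauss framework for randomly initialized CNNs. In *ICLR*, 2022. arXiv:2111.02155.

[5] Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[6] Martin J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

## Supplementary Material

### A. Proof of Theorem 1

Let $\mathbf 1$ be the $n\times n$ array of ones, and put

$$
u_l=F_l*x-m_l\mathbf 1,\qquad v_l=F_l*y-m_l\mathbf 1,\qquad A_l=\frac{10}{K}\big(\|u_l\|^2+\|v_l\|^2\big).
$$

**A Deterministic Bound** Expanding the inner products gives

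$$
\Delta=\frac MND+\frac1N\sum_lZ_l,\qquad Z_l=\langle m_l\mathbf 1,u_l+v_l\rangle+\langle u_l,v_l\rangle-\langle x,y\rangle .
$$

Each input entry lies in $r^2$ patches, so on $\mathcal E$ we have $\|x\|^2,\|y\|^2\le n^2R^2/r^2\le K/49$. Also $\|m_l\mathbf 1\|\le\sqrt K$. Cauchy-Schwarz and the inequality $\sqrt K\,z\le K/8+2z^2$ give, on $\mathcal E$,

$$
|Z_l|\le\frac K4+\frac52\big(\|u_l\|^2+\|v_l\|^2\big)+\frac K{49}\le K\Big(\frac13+\frac{A_l}4\Big). \tag{5}
$$

For $t\ge K$, the event $\{|\Delta|\ge\epsilon\}\cap\mathcal E$ therefore implies $\sum_lA_l\ge4N(t/K-1/3)\ge2Nt/K$.

**One Gaussian Moment** Let $U$ be $s$-sub-Gaussian and let $g$ be an independent standard Gaussian. For $0\le2\theta s^2<1$,

$$
\mathbb Ee^{\theta U^2}=\mathbb Ee^{\sqrt{2\theta}\,gU}\le\mathbb Ee^{\theta s^2g^2}=(1-2\theta s^2)^{-1/2}. \tag{6}
$$

Now $A_l$ is the average of $20U^2/(49s^2)$ over the $2n^2$ entries $U$ of $u_l$ and $v_l$. Whenever these entries are $s$-sub-Gaussian, convexity gives, whatever their dependence,

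$$
\mathbb Ee^{A_l}\le(1-40/49)^{-1/2}=7/3<e. \tag{7}
$$

**Markov's Inequality** We claim that $\mathbb E\big[1_{\mathcal E}\,e^{\sum_lA_l/q}\big]\le e^{N/q}$. In (I), this follows from Eq. 7 and independence.

In (S), first condition on inputs satisfying $\mathcal E$. The random filters are independent, and their responses are centered Gaussians of variance at most $R^2/r^2\le s^2$. By Eq. 7 and Jensen's inequality, they contribute a factor of at most $e^{N_r/q}$. Now drop $1_{\mathcal E}$ and average over the inputs. For a trained filter, the entries of $u_l,v_l$ are centered Gaussians of variance $\gamma^2\|F_l\|^2\le s^2$. If $M\ge1$, the remaining exponent is the average of the $M=q$ trained $A_l$, so by convexity and Eq. 7 it contributes at most $e=e^{M/q}$. If $M=0$, nothing remains. This proves the claim.

For $t\ge K$, Markov's inequality now gives Eq. 2:

$$
\mathbb P(|\Delta|\ge\epsilon,\ \mathcal E)\le e^{(N-2Nt/K)/q}\le e^{-Nt/(qK)} .
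$$

**The Threshold** Since $Nt=N_rD-(D-\epsilon)N$, either case of Eq. 3 implies $t>0$. The second case would then require both $t<K$ and $t>K\sqrt{\log4}>K$, which is impossible. The first case says that $t\ge K$ and $Nt/(qK)>\log(2Cn^2/\delta)$. Eq. 2 then bounds the probability by $\delta/(2Cn^2)$. ∎

### B. Proof of Theorem 2

Fix inputs satisfying $\mathcal E$. Suppose that $F_l$ has independent entries of variance $1/r^2$ and that its responses have mean $m_l$. Then

$$
\mathbb E\langle u_l,v_l\rangle=r^{-2}\sum_{i,j}\langle[x]^r_{ij},[y]^r_{ij}\rangle=\langle x,y\rangle,
$$

so $\mathbb EZ_l=0$. This is the identity assumed in (a). It thus holds for all random filters and for the trained filters of both examples in Section 3.1.

Consider any $l$ for which $\mathbb EZ_l=0$ and the entries of $u_l,v_l$ are $s$-sub-Gaussian. By Eq. 5, $T=2Z_l/K$ satisfies $|T|\le B:=2/3+A_l/2$. Eq. 6 and convexity give $\mathbb Ee^B\le e^{2/3}\cdot7/\sqrt{29}<8/3$, and hence $\mathbb E(e^B-1-B)<1$. For $|\lambda|\le1$, the exponential series yields

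$$
\mathbb Ee^{\lambda T}\le1+\lambda^2\,\mathbb E(e^B-1-B)\le e^{\lambda^2}.
$$

Let $J$ be a set of at most $N$ such indices whose $Z_l$ are independent, and let $0<\tau\le K$. Markov's inequality with $\lambda=\pm\tau/K$ gives

$$
\mathbb P\Big(\Big|\sum_{l\in J}Z_l\Big|\ge N\tau\Big)\le2e^{-N\tau^2/K^2}. \tag{8}
$$

Taking all indices and $\tau=t$ proves (a).

For (b), apply Eq. 8 to the random filters, conditionally on inputs in $\mathcal E$, with $\tau=K\sqrt{L/N}$. The exceptional probability is at most $2e^{-L}$.

If $M\ge1$, the average $\bar A$ of the trained $A_l$ satisfies $\mathbb Ee^{\bar A}\le e$, as in Section A. Hence $\bar A\le1+L$ except with probability at most $e^{-L}$. Since $L>1$, Eq. 5 then gives $\sum_{l>N_r}|Z_l|\le MKL$ on $\mathcal E$. This inequality is trivial if $M=0$.

Thus on $\mathcal E$, outside an event of probability at most $3e^{-L}=\delta$,

$$
|\Delta|<\frac MN(D+KL)+K\sqrt{L/N}.
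$$

By Eq. 4, the right side is at most $\epsilon$. ∎
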